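\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{microtype}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{asm}{Assumption}[section]

\allowdisplaybreaks
\DeclareMathOperator*{\argmin}{argmin}

\title{Guarantees for Learning Tuning Parameters from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The online gradient algorithm (OGA) needs a starting point and a step size. Meunier and Alquier proposed two meta-strategies that learn both from a sequence of tasks, and proved a meta-regret bound that improves when the tasks are similar. We give a short, self-contained proof of their theorem, for the same strategies with the same tuning. It rests on one classical inequality for the proximal step. One form of this inequality gives the regret bounds of OGA and of both meta-strategies. The other form gives the convexity, the gradient and the Lipschitz constant of the meta-loss. The argument also shows that a different tuning removes the part of the bound that grows linearly even when all tasks share a predictor.
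\end{abstract}

\section{Introduction}

A learner who meets many short tasks has too little data in each of them to tune an algorithm. When the tasks resemble each other, the tuning can be carried over from one task to the next. This is the purpose of \emph{online meta-learning}: a \emph{within-task} strategy makes the predictions, and a \emph{meta-strategy} revises its parameters between tasks.

Meunier and Alquier~\cite{MA} use the guarantee of the within-task strategy as a loss function for its parameters, called the \emph{meta-loss}. They update the parameters by a gradient step (OGMS) or a proximal step (OPMS) on this function. Their main result, Theorem~4.2 in~\cite{MA}, concerns the starting point and the step size of the online gradient algorithm (OGA). For $T$ tasks of $n$ rounds, it bounds the total regret by a constant times
\[
 n^{1\vee 2\beta}\sqrt{T}+\left(n^{1-\beta}+\sigma\sqrt{n}\right)T,
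\]
where $n^{-\beta}$ is the smallest step size allowed and $\sigma$ is the standard deviation of the predictors to which the learner is compared.

The original proof needs three regret analyses. The one for OGA is quoted from~\cite{CBL}, the one for OGMS uses the contraction property of projections, and the one for OPMS uses subdifferential calculus. The convexity of the meta-loss comes from the joint convexity of $\|\theta-\vartheta\|^2/\gamma$ and a lemma on partial minimization. A separate argument gives its Lipschitz constant. Finally, the bound is optimized over the step size, and the optimizer is truncated on both sides.

In this paper we derive the theorem from one inequality, Lemma~\ref{lemma:main}, whose right-hand side can be written in two ways. As a difference of squared distances it telescopes, which gives the three regret bounds at once. It is also an affine expression in the starting point and the step size. Completing a square then gives a supporting hyperplane of the meta-loss, and hence its convexity and its Lipschitz constant together. We conclude by inserting one explicit step size. None of the auxiliary results listed above is needed, and no external result is invoked.

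\subsection{Related works}

The only proof of the theorem that we know of is the one in~\cite{MA}. We keep its reduction to online learning on regret bounds, an idea developed earlier by Khodak, Balcan and Talwalkar~\cite{KBT}. The guarantees of~\cite{KBT} are for a different meta-strategy, which updates the two parameters separately, and do not cover OGMS or OPMS.

The regret bound for gradient steps is due to Zinkevich~\cite{Zin}. For proximal steps, see~\cite{KB,CO}. Lemma~\ref{lemma:main} is classical. Its second form is the three-point inequality of Chen and Teboulle~\cite{CT}. Its first form is a property of the Moreau envelope~\cite{Mor}, stated for example by Bo\c{t} and B\"ohm~\cite[Lemma~2.8]{BB}. We treat gradient and proximal steps together through a minorant of the loss, as in the model-based methods of~\cite{DD,AD}. In particular, the proof of Proposition~\ref{prop:regret} is essentially that of~\cite[Lemma~3.4]{AD}.

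The two components of the gradient in Proposition~\ref{prop:metaloss} are also known. For a fixed regularization parameter, Denevi et al.~\cite[Proposition~4]{DCGP} use the first one in meta-learning, and bound it by the Lipschitz constant of the loss. The second one follows from~\cite[Lemma~2.6]{BB}, proved there by conjugacy and Danskin's theorem. Our contribution is the short route to the theorem: the inequality that is needed anyway for the regret analysis also gives every required property of the meta-loss, jointly in both parameters.

\subsection{Organization of the paper}

Section~\ref{section:notations} describes the setting. Section~\ref{section:meta} recalls OGMS and OPMS, and states a regret bound that covers them as well as OGA. Section~\ref{section:example} states the theorem and a refinement. All the proofs are in Section~\ref{section:proofs}.

\section{Notations and preliminaries}
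\label{section:notations}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\Pi_K$ for the projection on a closed convex set $K$, and $a\vee b$ for $\max(a,b)$. A vector $g$ is a subgradient of $h:K\to\mathbb{R}$ at $x$ if $h(x)+\langle g,u-x\rangle\leq h(u)$ for all $u\in K$.

There are $T$ tasks of $n$ rounds each. At round $i$ of task $t$, the learner selects a point of the ball $\Theta=\{\theta\in\mathbb{R}^d:\|\theta\|\leq C\}$, where $C>0$. It then discovers a function $\ell_{t,i}:\Theta\to\mathbb{R}$ and pays its value at the selected point. We put $f_t=\sum_{i=1}^n\ell_{t,i}$.

\begin{asm}
\label{asm:loss}
All the functions $\ell_{t,i}$ are convex and $\Gamma$-Lipschitz, with $\Gamma>0$.
\end{asm}

A tuning parameter is a pair $\lambda=(\vartheta,\gamma)$ in $H=\mathbb{R}^d\times(0,\infty)$. For $\vartheta\in\Theta$, OGA with parameter $\lambda$ plays
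\begin{equation}
\label{eq:OGA}
 \theta^\lambda_{t,1}=\vartheta,\qquad
 \theta^\lambda_{t,i+1}=\Pi_\Theta\left[\theta^\lambda_{t,i}-\gamma\nabla\ell_{t,i}(\theta^\lambda_{t,i})\right],
\end{equation}
where, as usual, $\nabla\ell_{t,i}$ is a subgradient of norm at most $\Gamma$.\footnote{In the update displayed in~\cite{MA}, the index of the loss is shifted by one. We use the standard indexing, which both the protocol and the regret bound quoted there require.} The meta-loss of task $t$ is defined on $H$ by
\begin{equation}
\label{eq:metaloss}
 \mathcal{L}_t(\lambda)=\min_{\theta\in\Theta}\left\{f_t(\theta)+\mathcal{B}_n(\theta,\lambda)\right\},
 \quad
 \mathcal{B}_n(\theta,\lambda)=\frac{\gamma n\Gamma^2}{2}+\frac{\|\theta-\vartheta\|^2}{2\gamma}.
\end{equation}
Here and in the proximal steps below, the minimizer exists and is unique, because a continuous, strongly convex function is minimized on a closed convex set.

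\section{Meta-learning algorithms}
\label{section:meta}

\subsection{The two meta-strategies}

Fix $0<\underline{\gamma}<\bar{\gamma}$ and let $\Lambda=\Theta\times[\underline{\gamma},\bar{\gamma}]$. The learner starts from any $\lambda_1\in\Lambda$ and runs OGA with parameter $\lambda_t$ on task $t$. Given $\alpha>0$, the online gradient meta-strategy (OGMS) of~\cite{MA} then sets
\begin{equation}
 \lambda_{t+1}=\Pi_\Lambda\left[\lambda_t-\alpha\nabla\mathcal{L}_t(\lambda_t)\right],
\end{equation}
where $\nabla\mathcal{L}_t(\lambda_t)$ is any subgradient of the function~\eqref{eq:metaloss}. The online proximal meta-strategy (OPMS) sets
\begin{equation}
 \lambda_{t+1}=\argmin_{\lambda\in\Lambda}\left\{\mathcal{L}_t(\lambda)+\frac{\|\lambda-\lambda_t\|^2}{2\alpha}\right\}.
\end{equation}

\subsection{Regret analysis}

The following bound will serve both within tasks and across tasks.

\begin{prop}
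\label{prop:regret}
Let $h_1,\dots,h_m$ be convex and $M$-Lipschitz on a closed convex set $K$, let $x_1\in K$ and $\eta>0$. Assume that, for each $k\leq m$, either
\[
 x_{k+1}=\Pi_K[x_k-\eta g_k]
 \quad\text{or}\quad
 x_{k+1}=\argmin_{x\in K}\left\{h_k(x)+\frac{\|x-x_k\|^2}{2\eta}\right\},
\]
where $g_k$ is a subgradient of $h_k$ at $x_k$ with $\|g_k\|\leq M$. Then, for all $u\in K$,
\begin{equation}
 \sum_{k=1}^m h_k(x_k)\leq\sum_{k=1}^m h_k(u)+\frac{\eta mM^2}{2}+\frac{\|u-x_1\|^2}{2\eta}.
\end{equation}
\end{prop}

Applied to arbitrary convex Lipschitz meta-losses, this also gives the general bound of~\cite[Proposition~3.1]{MA}, with the same constants.

\section{Learning the starting point and the step size of OGA}
\label{section:example}

\subsection{Explicit meta-regret bound}

We first state what is needed about the meta-loss.

\begin{prop}
\label{prop:metaloss}
Let Assumption~\ref{asm:loss} hold and let $\lambda=(\vartheta,\gamma)\in\Lambda$. Let $\hat\theta$ be the minimizer in~\eqref{eq:metaloss} and $p=(\vartheta-\hat\theta)/\gamma$. Then
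\begin{equation}
\label{eq:g}
 g=\left(p,\ \frac{n\Gamma^2-\|p\|^2}{2}\right)
\end{equation}
is the unique subgradient of $\mathcal{L}_t:H\to\mathbb{R}$ at $\lambda$, and
\begin{equation}
\label{eq:L}
 \|g\|\leq L:=\sqrt{\frac{n^2\Gamma^4}{4}+\frac{4C^2}{\underline{\gamma}^2}+\frac{4C^4}{\underline{\gamma}^4}}.
\end{equation}
In particular, $\mathcal{L}_t$ is convex and $L$-Lipschitz on $\Lambda$.
\end{prop}

For $\theta_1,\dots,\theta_T\in\Theta$, put
\[
 \bar\theta=\frac1T\sum_{t=1}^T\theta_t,
 \qquad
 \sigma(\theta_1^T)=\sqrt{\frac1T\sum_{t=1}^T\|\theta_t-\bar\theta\|^2}.
\]

\begin{thm}[{\cite[Theorem~4.2]{MA}}]
\label{thm:main}
Let Assumption~\ref{asm:loss} hold. Take $\beta>0$ and $\underline{\gamma}=n^{-\beta}<\bar{\gamma}=C^2$. With $L$ as in~\eqref{eq:L} and
\begin{equation}
\label{eq:alpha}
 \alpha=\frac{C}{L}\sqrt{\frac{4+C^2}{T}},
\end{equation}
both OGMS and OPMS satisfy
\begin{multline}
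 \sum_{t=1}^T\sum_{i=1}^n\ell_{t,i}(\theta_{t,i}^{\lambda_t})
 \leq\inf_{\theta_1,\dots,\theta_T\in\Theta}\Biggl\{\sum_{t=1}^T\sum_{i=1}^n\ell_{t,i}(\theta_t)
 \\
 +\mathcal{C}\left[n^{1\vee2\beta}\sqrt{T}+\left(n^{1-\beta}+\sigma(\theta_1^T)\sqrt{n}\right)T\right]\Biggr\},
\end{multline}
where $\mathcal{C}>0$ depends only on $(\Gamma,C)$.
\end{thm}

Explicit constants are given in~\eqref{eq:explicit}. The restriction of $\mathcal{L}_t$ to $\Lambda$ has additional subgradients at the boundary of $\Lambda$. Our proof, like the original one, still applies if OGMS uses any of them that has norm at most $L$.\footnote{Some bound on the norm is necessary. Take $d=C=\Gamma=\beta=1$, $n\geq2$, $\ell_{t,i}(\theta)=|\theta|$ and $\lambda_1=(1,1/n)$. Adding large outer normal vectors to~\eqref{eq:g} makes OGMS alternate between the corners $(1,1/n)$ and $(-1,1)$ of $\Lambda$. Every odd task then costs $(n+1)/2$. The regret against $\theta_t=0$ is at least $nT/4$, which is not $O(n^2\sqrt{T}+T)$.}

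\subsection{A bound without the term $n^{1-\beta}T$}

The term $n^{1-\beta}T$ is the cost of keeping the step size above $\underline{\gamma}$. Lowering $\underline{\gamma}$ makes the constant~\eqref{eq:L} blow up, but the vector~\eqref{eq:g} itself stays bounded. This gives the following refinement, which is not used in the proof of Theorem~\ref{thm:main}.

\begin{prop}
\label{prop:refined}
Proposition~\ref{prop:metaloss} remains true with $L$ replaced by $L_0=n\Gamma+n^2\Gamma^2/2$. Take $\bar{\gamma}=C^2$, any $0<\underline{\gamma}<\min(C^2,T^{-1/2})$, and $\alpha$ as in~\eqref{eq:alpha} with $L_0$ in place of $L$. Then, under Assumption~\ref{asm:loss}, both OGMS and OPMS satisfy, for all $\theta_1,\dots,\theta_T\in\Theta$,
\begin{equation}
 \sum_{t=1}^T\sum_{i=1}^n\ell_{t,i}(\theta_{t,i}^{\lambda_t})
 \leq\sum_{t=1}^T f_t(\theta_t)+\mathcal{C}'\left[n^2\sqrt{T}+\sigma(\theta_1^T)\sqrt{n}\,T\right],
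\end{equation}
where $\mathcal{C}'>0$ depends only on $(\Gamma,C)$.
\end{prop}

Consider the case where all the tasks share a minimizer. Theorem~\ref{thm:main} with $\beta=1$ gives a regret of order $n^2\sqrt{T}+T$, and Proposition~\ref{prop:refined} gives $n^2\sqrt{T}$. The bound of~\cite[Theorem~3.2]{KBT} is then of order $\sqrt{n}\,T^{3/4}$ up to logarithmic factors, which is better in $n$ and worse in $T$.

\section{Proofs}
\label{section:proofs}

All the results follow from the next lemma.

\begin{lemma}
\label{lemma:main}
Let $h$ be convex on a convex set $K$, let $x\in K$ and $\eta>0$. Assume that $h+\|\cdot-x\|^2/(2\eta)$ attains its minimum $E$ over $K$ at $y$, and put $p=(x-y)/\eta$. Then, for all $u\in K$,
\begin{equation}
\label{eq:main}
 E-h(u)\leq\langle p,x-u\rangle-\frac{\eta}{2}\|p\|^2=\frac{\|x-u\|^2-\|y-u\|^2}{2\eta}.
\end{equation}
\end{lemma}

\noindent{\it Proof:} for $0<s\leq1$, compare $y$ with $y+s(u-y)$. As $h$ is convex,
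\[
 0\leq s\,[h(u)-h(y)]+s\,\langle p,y-u\rangle+\frac{s^2\|u-y\|^2}{2\eta}.
\]
Dividing by $s$ and letting $s\to0$ gives $h(y)-h(u)\leq\langle p,y-u\rangle$. Both parts of~\eqref{eq:main} follow on substituting $E=h(y)+\eta\|p\|^2/2$ and $y=x-\eta p$. $\square$

\medskip

\noindent{\it Proof of Proposition~\ref{prop:regret}:} put $h=h_k$ for a proximal step, and $h=h_k(x_k)+\langle g_k,\cdot-x_k\rangle$ for a gradient step. In both cases $h$ is convex and $M$-Lipschitz, $h\leq h_k$ with equality at $x_k$, and $x_{k+1}$ minimizes $h+\|\cdot-x_k\|^2/(2\eta)$ over $K$. Let $E$ be the minimum and $r=\|x_{k+1}-x_k\|$. Then
\[
 E\geq h_k(x_k)-Mr+\frac{r^2}{2\eta}\geq h_k(x_k)-\frac{\eta M^2}{2},
\]
so the second form of~\eqref{eq:main} gives
\[
 h_k(x_k)\leq h_k(u)+\frac{\eta M^2}{2}+\frac{\|x_k-u\|^2-\|x_{k+1}-u\|^2}{2\eta}.
\]
Sum over $k$. $\square$

\medskip

\noindent{\it Proof of Proposition~\ref{prop:metaloss}:} apply the first form of~\eqref{eq:main} to $(h,x,\eta)=(f_t,\vartheta,\gamma)$ and add $\gamma n\Gamma^2/2$ to both sides. For all $\theta\in\Theta$, this gives
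\begin{equation}
\label{eq:linear}
 \mathcal{L}_t(\lambda)\leq f_t(\theta)+\langle g,\lambda-(\theta,0)\rangle.
\end{equation}
Hence, for all $\lambda'=(\vartheta',\gamma')\in H$,
\begin{align*}
 \mathcal{L}_t(\lambda)+\langle g,\lambda'-\lambda\rangle
 &\leq f_t(\theta)+\langle g,\lambda'-(\theta,0)\rangle
 \\
 &=f_t(\theta)+\mathcal{B}_n(\theta,\lambda')-\frac{\|\vartheta'-\theta-\gamma'p\|^2}{2\gamma'}.
\end{align*}
Dropping the square and minimizing over $\theta$ shows that $g$ is a subgradient. It is the only one: the smooth function $f_t(\hat\theta)+\mathcal{B}_n(\hat\theta,\cdot)$ lies above $\mathcal{L}_t$ on the open set $H$ and touches it at $\lambda$, so every subgradient equals its gradient there. Finally, $\|p\|\leq2C/\underline{\gamma}$ gives
\[
 \|g\|^2\leq\|p\|^2+\frac{n^2\Gamma^4+\|p\|^4}{4}\leq L^2.
\]
On $\Lambda$, the function $\mathcal{L}_t$ is thus a maximum of $L$-Lipschitz affine functions, so it is convex and $L$-Lipschitz. $\square$

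\medskip

\noindent{\it Proof of Theorem~\ref{thm:main}:} the diameter of $\Lambda$ is at most $D=C\sqrt{4+C^2}$, and $\alpha=D/(L\sqrt{T})$. Apply Proposition~\ref{prop:regret} to OGA in each task, and then, using Proposition~\ref{prop:metaloss}, to the meta-strategy. For all $\lambda\in\Lambda$,
\[
 \sum_{t=1}^T\sum_{i=1}^n\ell_{t,i}(\theta_{t,i}^{\lambda_t})
 \leq\sum_{t=1}^T\mathcal{L}_t(\lambda_t)
 \leq\sum_{t=1}^T\mathcal{L}_t(\lambda)+DL\sqrt{T}.
\]
Fix $\theta_1,\dots,\theta_T\in\Theta$ and write $\sigma=\sigma(\theta_1^T)$. Choose $\lambda=(\bar\theta,\gamma)$ with $\gamma=\underline{\gamma}\vee\frac{C\sigma}{2\sqrt{n}}$. This point belongs to $\Lambda$ because $\sigma\leq2C$. Taking $\theta=\theta_t$ in~\eqref{eq:metaloss}, we obtain
\begin{align}
 \sum_{t=1}^T\sum_{i=1}^n&\ell_{t,i}(\theta_{t,i}^{\lambda_t})-\sum_{t=1}^Tf_t(\theta_t)
 \leq DL\sqrt{T}+\left(\frac{\gamma n\Gamma^2}{2}+\frac{\sigma^2}{2\gamma}\right)T
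 \nonumber\\
 &\leq DL\sqrt{T}+\frac{\Gamma^2}{2}\,\underline{\gamma}\,nT+\left(\frac{C\Gamma^2}{4}+\frac1C\right)\sigma\sqrt{n}\,T.
 \label{eq:explicit}
\end{align}
The theorem follows, since $\underline{\gamma}\,n=n^{1-\beta}$ and $L\leq(\Gamma^2/2+2C+2C^2)\,n^{1\vee2\beta}$. $\square$

\medskip

The explicit constants at the end of the original proof can also be recovered. It suffices to choose $\gamma=\min\{\underline{\gamma}+\sigma/(\Gamma\sqrt{n}),C^2\}$, which replaces the last term of~\eqref{eq:explicit} by $(\Gamma\sqrt{n}+1/C)\,\sigma T$.

\medskip

\noindent{\it Proof of Proposition~\ref{prop:refined}:} for $\theta=\vartheta$, inequality~\eqref{eq:linear} reads $\gamma\|p\|^2\leq f_t(\vartheta)-f_t(\hat\theta)$. The right-hand side is at most $n\Gamma\gamma\|p\|$, so $\|p\|\leq n\Gamma$. Both $n\Gamma^2$ and $\|p\|^2$ therefore lie in $[0,n^2\Gamma^2]$, and $\|g\|\leq L_0$. The derivation of~\eqref{eq:explicit} did not use the value of $\underline{\gamma}$, so~\eqref{eq:explicit} holds with $L_0$ in place of $L$. We conclude with $L_0\leq(\Gamma+\Gamma^2/2)\,n^2$ and $\underline{\gamma}\,nT\leq n\sqrt{T}$. $\square$

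\section{Conclusion}

The meta-loss of OGA is, up to a linear term, the optimal value of a proximal problem, and every update of OGA, OGMS and OPMS is the solution of such a problem. For this reason one inequality proves the whole theorem of Meunier and Alquier. It also shows that the lower bound on the step size can be taken arbitrarily small. We leave open whether the factor $n^2$ in Proposition~\ref{prop:refined} is necessary for these two meta-strategies.

\end{document}
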